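# What the Variation-Explained Rule Selects in Sparse Bayesian Additive Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Reich, Hoppin and Ghosal select the components of an additive model by keeping the smallest submodel whose credible interval for the variation explained covers the posterior mean for the full model. Their consistency theorem concerns a different rule. We determine what the variation-explained rule selects under their multivariate Dirichlet–Laplace prior, with Gaussian errors and a bounded signal-to-noise ratio (snr).

Suppose that the Dirichlet parameter is small, sparse eigenvalue bounds hold, and an explicit bound on the squared posterior error is small relative to the norm of the signal. The rule then discards effects until their mean square, in units of the error variance, reaches $z\{(2+4/\mathrm{snr})/n\}^{1/2}$, where $z$ is the normal quantile of the interval. Recovering a model with two or more effects requires the weakest to be at least of order $n^{-1/4}$, and the worst-case requirement is of order $n^{-1/6}$.

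For a fixed Dirichlet parameter in $(0,1)$, fixed effects and an orthogonal design with $p\le n^{2/3}$ covariates, there is a second transition. The rule is consistent when $p/\sqrt n$ is below an explicit constant, and selects a positive fraction of all covariates above it. The main tool is an exact Stein identity for the posterior of the explained sum of squares, valid for every design.

*Keywords:* Additive regression; Bayesian $R^2$; Continuous shrinkage prior; Posterior summarization; Selection consistency; Stein's method.

## 1 Introduction

Studies of chemical mixtures aim to report a short list of exposures, each of which may explain only a small part of the variation in a health outcome. A continuous shrinkage prior sets no effect to zero, so the list comes from a post-processing step. In their study of pesticide use, Wei et al. (2020) combine a multivariate version of the Dirichlet–Laplace (DL) prior of Bhattacharya et al. (2015) with a step adapted from Hahn and Carvalho (2015). They keep the $k$ largest components of each posterior draw, and choose the smallest $k$ whose credible interval for the variation explained covers the full-model mean. Their selection theorem, however, is about thresholding coefficient norms at a deterministic level. This leaves open which models the rule they use will select.

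Existing theory concerns other ways of sparsifying a posterior. Song and Liang (2023) study coefficient thresholds. Bondell and Reich (2012) prove consistency of penalized credible regions along suitable sequences of levels. Zhang and Bondell (2018) extend this to DL priors, and Yu and Dang (2026) to grouped regression. Kowal (2022) selects subsets through paired comparisons of predictive loss. Hahn and Carvalho (2015) offer their interval comparison as a graphical guide, and we know of no result on the models it chooses. Its tolerance is set implicitly by the posterior spread of $R^2$, so contraction rates alone do not determine it.

We make three contributions. First, we derive an exact identity that bounds the distance between the posterior of the explained sum of squares and a normal law. It holds for every design and arbitrary local scales, provided the global scale has a smooth prior. Perturbing the parameter to study a functional is standard in Bernstein–von Mises theory (Castillo and Rousseau, 2015), and Stein's method has been applied to posteriors by Ley et al. (2017). The new step is to combine the rescalings of the global parameter and the error variance so that their first-order error cancels.

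Second, we find the tolerance of the rule, including its constant, under a sparse DL prior, sparse eigenvalue bounds and a rate condition that allows $p\gg n$. The rule can miss effects that the posterior identifies with probability tending to one. It can also discard a weak effect that it would have kept had an unrelated strong effect been present. The same tolerance governs the original criterion of Hahn and Carvalho.

Third, we treat a fixed Dirichlet parameter, as used in the data analysis of Wei et al. For orthogonal designs with fixed effects and $p\le n^{2/3}$, the selected model passes from the true model to nearly the full model as $p/\sqrt n$ grows.

## 2 Model Description and Prior Specification

### 2.1 Additive model

Let $B_j$ be the $n\times m$ basis matrix of covariate $j$, and let $B=(B_1,\dots,B_p)$. If identifiability constraints are imposed, we use orthonormal coordinates on the constraint space, and $m$ counts the free coordinates. The working model is $Y\sim N_n(B\beta,\sigma^2I)$. With $\gamma=\beta/\sigma$, the multivariate DL prior is, independently over $j$,

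$$\gamma_j\mid\lambda_j\sim N_m(0,\lambda_jI),\qquad \lambda_j\mid\psi_j\sim\mathrm{Exp}(\text{mean }\psi_j),\qquad \psi_j\sim\mathrm{Gamma}(\alpha,\text{scale }2).\tag{1}$$

Independently of $\gamma$, $\sigma^2\sim\mathrm{InvGamma}(a,b)$ with fixed $a,b>0$. The global parameter $\tau=\sum_j\psi_j\sim\mathrm{Gamma}(p\alpha,2)$ is independent of the Dirichlet weights $\psi_j/\tau$. Hence

$$\gamma=\sqrt\tau\,\zeta,\qquad\text{with }\tau,\ \zeta,\ \sigma\text{ independent a priori.}\tag{2}$$

We write $\Pi_Y$ and $E_Y$ for posterior probability and expectation.

### 2.2 Thresholding

Let $Q=\|B\gamma\|^2$ be the standardized explained sum of squares. For a nonnegative function $D$ of the parameters and data, put

$$V(D)=\frac{Q}{Q+n+D},\qquad \bar V=E_YV(0).$$

Fix $\alpha_0\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha_0/2)$. We say that $D$ is *accepted* if the equal-tailed $1-\alpha_0$ credible interval of $V(D)$ contains $\bar V$.

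Let $\gamma^{(k)}$ keep the $k$ blocks of $\gamma$ with the largest norms and set the others to zero. Put $D_k=\|B(\gamma-\gamma^{(k)})\|^2$. Then $V(D_k)$ is the quantity in equation (15) of Wei et al. (2020), with $k$ the model size. The rule chooses the smallest $\hat k\ge1$ for which $D_{\hat k}$ is accepted, with $\hat k=p$ if there is none. The selected set $\hat\xi$ consists of the $\hat k$ covariates with the largest posterior medians of $\|\gamma_j\|$.

## 3 Posterior Distribution of the Explained Sum of Squares

In this section the prior may be any prior of the form (2), with the same inverse gamma law for $\sigma^2$. We assume that the log density of $u=\frac12\log\tau$ has a continuous derivative $H(u)$ that is integrable under the prior. For the DL prior, $H=2p\alpha-\tau$. For a standard half-Cauchy prior on $\sqrt\tau$, $H=-\tanh u$.

Put $t=-\log\sigma$, $N=n+2a$, $S=\|Y\|^2+2b$ and $v=2(N+S)/N$. Define

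$$h(t)=e^{2t}-1-2t,\qquad \ell=Nt-be^{2t}-\tfrac12\|e^tY-B\gamma\|^2,$$

$$\Psi=S\,h(t)+\frac{2S}{N}\,\ell+\frac v2\,H .$$

**Theorem 3.1.** *For every $B$, every $Y$ and every bounded $g$ with a bounded continuous derivative,*

$$E_Y\{vQ\,g'(Q)\}=\mathrm{Cov}_Y\{g(Q),\,Q-\Psi\}.\tag{3}$$

*For any $Q_0>0$, let $\omega^2=vQ_0$. The Wasserstein-1 distance between the posterior law of $(Q-E_YQ)/\omega$ and $N(0,1)$ is at most*

$$E_Y\left|\frac Q{Q_0}-1\right|+\frac2\omega\,E_Y|\Psi-E_Y\Psi|.\tag{4}$$

The local scales do not appear in $\Psi$. It involves only the log likelihood, the global score, and a term of second order in $\log\sigma$. All proofs are in the Supplementary Material below.

## 4 Asymptotic Properties

**Notation.** The data are $Y=f^*+\varepsilon$ with $\varepsilon\sim N_n(0,I)$. Any other fixed error variance reduces to this case by rescaling $Y$ and $b$. Probabilities $P^*$ and the symbols $O_P,o_P$ refer to this law. The letters $c,C$ denote positive constants that may change from line to line. Let $Q_*=\|f^*\|^2$ and $\mathrm{snr}=Q_*/n$, and define the *tolerance*

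$$\Delta_n=z\sqrt{n\,(2+4/\mathrm{snr})}.\tag{5}$$

The first theorem applies to all the priors of Section 3.

**Theorem 4.1.** *Suppose that $Q_*\to\infty$, $Q_*=O(n)$, and*

$$E_Y|Q/Q_*-1|=o_P(1),\qquad E_Y|\Psi-E_Y\Psi|=o_P(Q_*^{1/2}).\tag{6}$$

*For each $\rho\in(0,1)$ there is $c_\rho>0$ such that, with $P^*$-probability tending to one, the following hold simultaneously for all $D$:*

- *If $\Pi_Y\{D>(1-\rho)\Delta_n\}\le c_\rho$, then $D$ is accepted.*
- *If $\Pi_Y\{D<(1+\rho)\Delta_n\}\le c_\rho$, then $D$ is not accepted.*

*The same is true if $\bar V$ is replaced by any statistic equal to $\bar V+o_P(Q_*^{1/2}/n)$, such as the posterior median of $V(0)$.*

The rest of this section verifies (6) for the DL prior and identifies the selected model.

### 4.1 Small Dirichlet parameter

**Assumptions.** The quantities $p,m,s,\alpha$ may vary with $n$.

- $A_1$: $f^*=B\gamma^*+\delta$, where the nonzero blocks of $\gamma^*$ form a set $\xi^*$ of size $s\ge1$, and $Q_*=O(n)$.
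- $A_2$: $p\ge2$ and $\alpha\le p^{-1-\nu}$ for a fixed $\nu>0$. With $L=\log(1/\alpha)$,
$$q_n=s(m\log n+L)+\|\delta\|^2,\qquad r_n=q_n(1+m/L),$$
we have $r_n=o(Q_*^{1/2})$.
- $A_3$: For some $K_n\gg q_n/L$, the eigenvalues of $(m/n)B_J^TB_J$ lie in a fixed compact subset of $(0,\infty)$ whenever $1\le|J|\le K_n$.

Assumption $A_3$ is a sparse eigenvalue condition of the kind used by Wei et al., here for a possibly larger number of blocks. To interpret $A_2$, take $s$ bounded, $Q_*\asymp n$, $p$ polynomial in $n$, $\|\delta\|^2\lesssim nm^{-2\kappa}$ and $m\asymp n^{1/(2\kappa+1)}$. It then holds for smoothness $\kappa>3/2$ if $\alpha=p^{-1-\nu}$, and for $\kappa>1/2$ if $L\asymp m$.

Some care is needed when true blocks have nearly equal norms. Since $\Delta_n\ge z\sqrt{2n}\gg r_n$, we can fix $\eta_n$ with $r_n\ll n\eta_n^2/m\ll\Delta_n$. Let $\mathcal R_k$ be the family of sets that index the $p-k$ smallest blocks of some vector within distance $\eta_n$ of $\gamma^*$. Put

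$$D_k^-=\min_{R\in\mathcal R_k}\|B_R\gamma_R^*\|^2,\qquad D_k^+=\max_{R\in\mathcal R_k}\|B_R\gamma_R^*\|^2 .$$

In the absence of near ties, both equal the squared norm of the sum of the true effects omitted at size $k$.

**Theorem 4.2.** *Under the prior (1) and $A_1$–$A_3$, condition (6) holds. For each $\rho\in(0,1)$, with $P^*$-probability tending to one,*

$$\min\{k\ge1:D_k^-\le(1+\rho)\Delta_n\}\ \le\ \hat k\ \le\ \min\{k\ge1:D_k^+\le(1-\rho)\Delta_n\}\ \le\ s .$$

Thus the rule behaves like a deterministic procedure that discards the weakest effects until their combined squared norm reaches $\Delta_n$. Let $\theta_{\min}=\min_{j\in\xi^*}\|B_j\gamma_j^*\|/\sqrt n$ be the root mean square of the weakest effect.

**Corollary 4.1.** *Assume the conditions of Theorem 4.2, and fix $\rho\in(0,1)$.*

*(a) If $\|B_R\gamma_R^*\|^2\ge(1+\rho)\Delta_n$ for every nonempty $R\subseteq\xi^*$, then $P^*(\hat\xi=\xi^*)\to1$.*

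*(b) Let $s\ge2$. If $\|B_j\gamma_j^*\|^2\le(1-\rho)\Delta_n$ for every $j\in\xi^*$ with $\|\gamma_j^*\|\le\min_{l\in\xi^*}\|\gamma_l^*\|+2\eta_n$, then $P^*(\hat k<s)\to1$.*

*(c) There are constants $c_1,C_1,C_2>0$ such that $P^*(\hat\xi=\xi^*)$ tends to one if $\theta_{\min}^2\ge C_1\Delta_n/n$ or $\theta_{\min}\ge C_2n^{-1/6}$. It tends to zero if $s\ge2$ and $\theta_{\min}^2\le c_1\Delta_n/n$.*

The critical size is therefore of order $n^{-1/4}$ when the snr is bounded away from zero. Section 5 shows that the order $n^{-1/6}$ cannot be improved in general.

Hahn and Carvalho (2015) use a single summary vector $\hat\beta$ in place of draw-wise thresholding. Their criterion takes $D(\hat\beta)=\|B(\beta-\hat\beta)\|^2/\sigma^2$ and the benchmark $E_YV\{D(E_Y\beta)\}$.

**Corollary 4.2.** *Assume the conditions of Theorem 4.2, and fix $\rho\in(0,1)$. With $P^*$-probability tending to one, this criterion accepts every $\hat\beta$ with $\|B\hat\beta-f^*\|^2\le(1-\rho)\Delta_n$, and no $\hat\beta$ with $\|B\hat\beta-f^*\|^2\ge(1+\rho)\Delta_n$.*

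The loss of resolution comes from the rule and not from the posterior. Suppose one instead takes the smallest $k$ for which the posterior median of $D_k$ is at most a chosen $\Delta_n'\gg r_n$. The proofs of Theorem 4.2 and Corollary 4.1(a) then apply with $\Delta_n'$ in place of $\Delta_n$. A suitable $\Delta_n'$ recovers $\xi^*$ whenever $\theta_{\min}^2\gg r_n/n$.

### 4.2 Fixed Dirichlet parameter

With $\alpha$ fixed, each null block contributes an amount of order one to a posterior draw of $Q$. These contributions compete with the tolerance.

- $A_4$: The quantities $\alpha\in(0,1)$, $m\ge2$, $s\ge1$ and the nonzero blocks $\gamma_1^*,\dots,\gamma_s^*$ are fixed. The other blocks vanish and $f^*=B\gamma^*$. Also $B_j^TB_l=0$ for $j\ne l$, and $B_j^TB_j=n\Sigma$ for a fixed positive definite $\Sigma$. Finally, $p\to\infty$ and $p\le n^{2/3}$.

Write $|x|_\Sigma^2=x^T\Sigma x$. Let $y\sim N_m(0,\Sigma^{-1})$, and given $y$, let $X$ have density proportional to

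$$\|x\|^{2\alpha-m}\exp(-|x-y|_\Sigma^2/2).\tag{7}$$

The function $G(w)=E\{|X|_\Sigma^2\,1(\|X\|\le w)\}$ increases continuously and strictly from zero to a finite limit $G(\infty)$. Under $A_4$, $d_0=\Delta_n/\sqrt n$ is a constant.

**Theorem 4.3.** *Assume the prior (1), $A_4$, and $p/\sqrt n\to\mu\in[0,\infty]$. Let $\mu_*=d_0/G(\infty)$.*

*(a) If $\mu<\mu_*$, then $P^*(\hat\xi=\xi^*)\to1$.*

*(b) If $\mu_*<\mu<\infty$, then $\hat k/p\to P(\|X\|>w_\mu)\in(0,1)$ in probability, where $\mu G(w_\mu)=d_0$.*

*(c) If $\mu=\infty$, then $\hat k/p\to1$ in probability.*

## 5 Examples

Assume $A_3$, with $\delta=0$, $m$ and $s$ fixed, $p$ polynomial in $n$, and $\alpha=p^{-2}$. Then $r_n\asymp\log n$. Let the true effects $B_j\gamma_j^*$ be mutually orthogonal, and let $\theta\to0$ with $\theta\gg(\log n)/\sqrt n$.

**Two weak effects.** Suppose there are two effects, each with root mean square $\theta$, so that $\mathrm{snr}=2\theta^2$. By Corollary 4.1(a) and (b), the sharp threshold for retaining both is

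$$\theta=(2z^2/n)^{1/6}.$$

**Adding a strong effect.** Now add a third effect with fixed root mean square $\theta_0$. The sharp threshold for retaining all three becomes

$$\theta=\{z^2(2+4/\theta_0^2)/n\}^{1/4}.$$

For $n^{-1/4}\ll\theta\ll n^{-1/6}$, the rule therefore drops one of the two weak effects when they are alone, and keeps both when the unrelated strong effect is present.

**The empty summary.** By Corollary 4.2, the sharp threshold below which $\hat\beta=0$ is accepted is $\mathrm{snr}=(4z^2/n)^{1/3}$. For an 80% interval and $n=701$, the sample size of the pesticide study, this limiting formula equals $0.21$. The number only indicates the scale involved, since that study used a multi-response model that we do not analyze.

## 6 Summary

In the regimes studied here, the variation-explained rule has the explicit tolerance (5). Effects below the tolerance are lost, and null blocks are selected once their combined posterior contribution exceeds it. Changing a fixed credible level alters only the constant $z$.

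Our results concern the exact posterior for a single Gaussian response. We do not claim that the bound $r_n$ is optimal. General designs with a fixed $\alpha$, and sparse problems in which $r_n$ is not small relative to $Q_*^{1/2}$, remain open. Theorem 3.1 still holds in those cases, and reduces the normal approximation to controlling the two terms in (4).

## Supplementary Material

We use two elementary facts. First, if $T\ge0$ and $Ee^T\le e^x$ with $x\ge1$, then

$$ET^j\le C_jx^j\quad\text{for every }j\ge1,\tag{8}$$

because $P(T>x+y)\le e^{-y}$. Second,

$$(e^{2t}-1)^2=2\int_0^{2t}(e^x-1)e^x\,dx\le2(1+e^{2t})h(t).\tag{9}$$

### S.1 Proof of Theorem 3.1

The posterior of $(u,\zeta,t)$ is proportional to $e^\ell$ times the prior of $(u,\zeta)$ times $dt$. We have $Q\le2\|e^tY-B\gamma\|^2+2e^{2t}\|Y\|^2$. Hence $e^\ell$ times any polynomial in $Q,e^t,|t|$ is bounded, uniformly in $\gamma$, by an integrable function of $t$ that vanishes at infinity. The prior density of $u$ has an integrable derivative, so it also vanishes at infinity. We may therefore integrate by parts in $u$ and in $t$.

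Put $M=e^tY^TB\gamma$. Then $\ell=Nt+M-(Se^{2t}+Q)/2$, and

$$\partial_uQ=2Q,\qquad\partial_u\ell=M-Q,\qquad\partial_tQ=0,\qquad\partial_t\ell=N-Se^{2t}+M.$$

The two integrations give

$$E_Y\{2Qg'(Q)\}=E_Y\{g(Q)(Q-M-H)\},\qquad 0=E_Y\{g(Q)(N-Se^{2t}+M)\}.$$

Multiply the first identity by $(N+S)/N$ and the second by $(N-S)/N$, and add them. Substituting $M=\ell-Nt+(Se^{2t}+Q)/2$ yields

$$E_Y\{vQg'(Q)\}=E_Y\{g(Q)(Q-\Psi+N-2S)\}.$$

Taking $g=1$ shows that $Q-\Psi+N-2S$ has mean zero. This proves (3).

Let $W=(Q-E_YQ)/\omega$, let $Z\sim N(0,1)$, and let $F$ be 1-Lipschitz. The equation $g'(w)-wg(w)=F(w)-EF(Z)$ has a continuously differentiable solution with $|g|\le2$ and $|g'|\le1$ (Chen et al., 2011, Lemma 2.4). Applying (3) to $g(W)$ gives

$$E_Y\{g'(W)-Wg(W)\}=E_Y\{(1-Q/Q_0)g'(W)\}-\omega^{-1}E_Y\{g(W)(\Psi-E_Y\Psi)\},$$

and (4) follows. ∎

### S.2 Proof of Theorem 4.1

Take $Q_0=Q_*$ and write $\bar Q=E_YQ$. Since $S/N=1+Q_*/n+o_P(1)$, we have $v=4+2Q_*/n+o_P(1)$. Thus $\omega\asymp Q_*^{1/2}$ in probability, and

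$$\bar Q/Q_*\to1,\qquad zn\omega/(Q_*\Delta_n)\to1$$

in probability. By (4) and (6), the posterior law of $W=(Q-\bar Q)/\omega$ tends to $N(0,1)$ in Wasserstein distance, in probability.

Define $\tilde Q$ by $\bar V=\tilde Q/(\tilde Q+n)$. Jensen's inequality gives $\tilde Q\le\bar Q$, and direct calculation gives

$$\bar Q-\tilde Q=\frac{\tilde Q+n}{\bar Q+n}\,E_Y\frac{(Q-\bar Q)^2}{Q+n}.$$

The ratio $|Q-\bar Q|/(Q+n)$ is at most both $\omega|W|/n$ and $1+\bar Q/n$. For any fixed $x>0$, splitting at $|W|=x$ therefore gives

$$0\le\frac{\bar Q-\tilde Q}{\omega}\le\frac{\omega x^2}{n}+2\Big(1+\frac{\bar Q}n\Big)E_Y(|W|-x/2)_+ .$$

Let $n\to\infty$ and then $x\to\infty$. Wasserstein convergence yields $\tilde Q=\bar Q+o_P(\omega)$.

Changing $\bar V$ by $o_P(\omega/n)$ changes $\tilde Q$ by $o_P(\omega)$, so the other benchmarks can be treated in the same way. The posterior median is one of them, because the median of $W$ tends to zero.

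Now $V(D)\ge\bar V$ if and only if $Q-\tilde Q\ge\tilde QD/n$. This is equivalent to

$$W\ge o_P(1)+\{1+o_P(1)\}\,zD/\Delta_n,$$

where the $o_P(1)$ terms depend only on the data and not on $D$. The same equivalence holds with strict inequalities.

In the first case of the theorem,

$$\Pi_Y\{V(D)>\bar V\}\ge1-\Phi((1-\rho)z)-c_\rho-o_P(1),\qquad\Pi_Y\{V(D)<\bar V\}\ge\tfrac12-o_P(1).$$

Both exceed $\alpha_0/2$ when $c_\rho$ is small, so the interval contains $\bar V$. In the second case,

$$\Pi_Y\{V(D)\ge\bar V\}\le1-\Phi((1+\rho)z)+c_\rho+o_P(1).$$

This is less than $\alpha_0/2$ when $c_\rho$ is small, so the interval lies below $\bar V$. ∎

### S.3 Proof of Theorem 4.2

Let $U=B\gamma-e^tf^*$ and $J=\{j:\|\gamma_j\|>1/(np)\}$. The log likelihood ratio against the truth is

$$\Lambda=-\tfrac n2h(t)-\tfrac12(e^{2t}-1)(\|\varepsilon\|^2-n)+e^t\varepsilon^TU-\tfrac12\|U\|^2.\tag{10}$$

The assumptions give $sm\le r_n=o(\sqrt n)$, $\log p\le L$ and $\|B_j\|_{\rm op}\le C\sqrt n$. They also give $\|\gamma^*\|^2\le Cm\|B\gamma^*\|^2/n\le Cm$.

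**Lemma S.1.** *Under $A_1$–$A_3$,*

$$E_Y\{|\Lambda|+nh(t)+\|U\|^2+\tau\}=O_P(r_n),\qquad E_Y|J|=O_P(q_n/L).$$

*Proof.* The first two steps use the prior-mass method of Ghosal et al. (2000). Write $\pi$ for the prior and $Z_n=\int e^\Lambda d\pi$.

*Step 1: a lower bound for $Z_n$.* Consider the set on which

$$|t|\le1/n,\qquad\|\gamma_j-\gamma_j^*\|_\infty\le n^{-2}\ \ (j\in\xi^*),\qquad\sum_{j\notin\xi^*}\|\gamma_j\|^2\le1/(n^2p).$$

On this set $\|U+\delta\|\le Cn^{-1/2}$. Since $\varepsilon^T\delta=O_P(\|\delta\|)$, (10) gives $\Lambda\ge-O_P(q_n)$ uniformly on it.

The condition on $t$ has prior probability at least $c/n$. For $j\in\xi^*$, the event $\psi_j,\lambda_j\in[1,2]$ has probability at least $c\alpha$. Bounding the normal density on the cube then shows that the second condition has probability at least $e^{-Cq_n}$.

Given $\psi$, the sum in the third condition has mean $m\sum_{j\notin\xi^*}\psi_j$. The sum of these $\psi_j$ is gamma with shape at most one, so it is stochastically smaller than an exponential variable with mean two. By Markov's inequality, the third condition has probability at least $c/(mn^2p)$. The three conditions are independent, and so $\log Z_n\ge-O_P(q_n)$.

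*Step 2: exponential moments.* For any function $T$ of the parameters, $E^*\int e^{T+\Lambda}d\pi=E_\pi e^T$. Markov's inequality and Step 1 give

$$\log E_Ye^T\le\log E_\pi e^T+O_P(q_n).\tag{11}$$

We have $E_\pi e^{\tau/4}=2^{p\alpha}\le2$ and $E_\pi\exp(be^{2t}/2)=2^a$. Next,

$$\pi(j\in J)\le E_\pi\min(1,mn^2p^2\psi_j)\le C\alpha\log(np),$$

because the density of $\psi_j$ at $x$ is at most $2\alpha x^{\alpha-1}e^{-x/2}$. Put $L'=\nu L/(1+\nu)$. Then $p\alpha e^{L'}\le1$, and independence gives $\log E_\pi e^{L'|J|}\le C\log(np)$.

By (8) and (11), for each fixed $j$, the $j$th posterior moments of $\tau$, $e^{2t}$ and $L|J|$ are $O_P(q_n^j)$. Also $E_Ye^{-\Lambda}=1/Z_n$, so the negative part of $\Lambda$ satisfies

$$E_Y\Lambda_-\le\log(1+1/Z_n)=O_P(q_n).$$

*Step 3: the noise term.* Let $\chi_J$ be the norm of the projection of $\varepsilon$ onto the span of $f^*$ and the columns of $B_J$. A chi-squared variable with $d$ degrees of freedom exceeds $2d+3x$ with probability at most $e^{-x}$ (Laurent and Massart, 2000, Lemma 1). A union bound gives

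$$\max_J\frac{\chi_J^2}{1+|J|(m+\log p)}=O_P(1).$$

Thus $E_Y\chi_J^{2j}=O_P(r_n^j)$ for each fixed $j$.

The vector $U$ is within $Cn^{-1/2}$ of this span, so

$$e^t\varepsilon^TU\le\tfrac14\|U\|^2+e^{2t}\chi_J^2+Ce^t\|\varepsilon\|/\sqrt n .$$

Put $\Gamma=\chi_J^2-(\|\varepsilon\|^2-n)/2$. By (9),

$$|(e^{2t}-1)\Gamma|\le nh(t)/4+2(1+e^{2t})\Gamma^2/n.$$

Substituting these two bounds in (10), we obtain

$$\Lambda_++\tfrac n4h(t)+\tfrac14\|U\|^2\le\Lambda_-+\chi_J^2+\frac{2(1+e^{2t})\Gamma^2}{n}+\frac{Ce^t\|\varepsilon\|}{\sqrt n}.$$

Since $r_n=o(\sqrt n)$, we have $E_Y\Gamma^4=O_P(n^2)$. By Cauchy–Schwarz and Step 2, the right side has posterior mean $O_P(r_n)$. ∎

**Verification of (6).** Up to a term depending only on $Y$, $\ell=\Lambda+2at-be^{2t}$. Moreover, $|t|+e^{2t}\le C\{1+h(t)\}$ and $H=2p\alpha-\tau$. Lemma S.1 therefore gives

$$E_Y|\Psi-E_Y\Psi|=O_P(r_n)=o_P(Q_*^{1/2}).$$

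It also gives $E_Ye^{2t}=O_P(1)$ and, with (9), $E_Y|e^{2t}-1|=o_P(1)$. The first part of (6) now follows from Cauchy–Schwarz and

$$|Q-Q_*|\le|e^{2t}-1|Q_*+2e^tQ_*^{1/2}\|U\|+\|U\|^2 .$$

**The selected size.** Choose $\bar r_n$ with $r_n\ll\bar r_n\ll n\eta_n^2/m$ and $\bar r_n=o(n)$. By Lemma S.1, the event

$$|J\cup\xi^*|\le K_n,\qquad \|U\|^2+nh(t)\le\bar r_n$$

has posterior probability $1-o_P(1)$. On this event,

$$\|B(\gamma-\gamma^*)\|\le\|U\|+|e^t-1|Q_*^{1/2}+\|\delta\|\le C\bar r_n^{1/2}.$$

The blocks outside $J\cup\xi^*$ have norms summing to at most $1/n$. Applying the two sides of $A_3$ to the remaining blocks gives, for large $n$,

$$\|\gamma-\gamma^*\|\le\eta_n,\qquad\max_R\|B_R(\gamma-\gamma^*)_R\|\le C\bar r_n^{1/2}=o(\Delta_n^{1/2}).\tag{12}$$

The set discarded by $\gamma^{(k)}$ therefore belongs to $\mathcal R_k$. Simultaneously for all $k$,

$$(D_k^-)^{1/2}-o(\Delta_n^{1/2})\le D_k^{1/2}\le(D_k^+)^{1/2}+o(\Delta_n^{1/2}).$$

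Theorem 4.1, with $\rho/2$ in place of $\rho$, proves the first two inequalities.

Finally, suppose that $R$ indexes the $p-s$ smallest blocks of $\gamma'$, where $\|\gamma'-\gamma^*\|\le\eta_n$. Then $\|\gamma_R'\|\le\|\gamma'_{(\xi^*)^c}\|\le\eta_n$, so $\|\gamma_R^*\|\le2\eta_n$. Hence $D_s^+\le Cn\eta_n^2/m=o(\Delta_n)$, which proves the last inequality. ∎

### S.4 Proofs of the corollaries

*Corollary 4.1(a).* For $k<s$, every set in $\mathcal R_k$ meets $\xi^*$, so $D_k^-\ge(1+\rho)\Delta_n$. Theorem 4.2 with $\rho/2$ gives $P^*(\hat k=s)\to1$. By $A_3$, all nonzero blocks have $\|\gamma_j^*\|\gg\eta_n$. By (12), every posterior median of $\|\gamma_j\|$ is within $\eta_n$ of $\|\gamma_j^*\|$. The $s$ largest medians therefore index $\xi^*$.

*Corollary 4.1(b).* Suppose first that the smallest nonzero norm exceeds $2\eta_n$. Each set in $\mathcal R_{s-1}$ then consists of the null blocks and one block of the kind specified in (b). Thus $D_{s-1}^+\le(1-\rho)\Delta_n$. Otherwise, the last paragraph of S.3, with the smallest true block added to the null blocks, gives $\|\gamma_R^*\|\le4\eta_n$ for $R\in\mathcal R_{s-1}$. Then $D_{s-1}^+=o(\Delta_n)$. In both cases, Theorem 4.2 gives $P^*(\hat k<s)\to1$.

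*Corollary 4.1(c).* By $A_3$, every nonempty $R\subseteq\xi^*$ has $\|B_R\gamma_R^*\|^2\ge cn\theta_{\min}^2$. Every block specified in (b) has $\|B_j\gamma_j^*\|^2\le Cn\theta_{\min}^2+o(\Delta_n)$. Parts (a) and (b) give the claims involving $c_1$ and $C_1$.

Since $\|\delta\|^2=o(Q_*)$, we also have $Q_*\ge cn\theta_{\min}^2$. Hence $\Delta_n\le CnQ_*^{-1/2}\le C\sqrt n/\theta_{\min}$. Thus $\theta_{\min}\ge C_2n^{-1/6}$ implies $\theta_{\min}^2\ge C_1\Delta_n/n$ when $C_2$ is large. ∎

*Corollary 4.2.* We have $D(\hat\beta)=\|U+e^t(f^*-B\hat\beta)\|^2$. By Lemma S.1, with posterior probability $1-o_P(1)$ and uniformly in $\hat\beta$,

$$D(\hat\beta)^{1/2}=\{1+o(1)\}\|B\hat\beta-f^*\|+o(\Delta_n^{1/2}).$$

It remains to check the benchmark. Conjugacy given $\lambda$ shows that $E_Y\sigma^2\le S/(N-2)$. Since $B\beta-f^*=\sigma U$,

$$\|BE_Y\beta-f^*\|^2\le E_Y\sigma^2\,E_Y\|U\|^2=O_P(r_n).$$

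Thus $E_YD(E_Y\beta)=O_P(r_n)$. Because $0\le V(0)-V(D)\le D/n$, the benchmark equals $\bar V+o_P(Q_*^{1/2}/n)$, and Theorem 4.1 applies. ∎

### S.5 Proof of Theorem 4.3

Write $\tilde O$ for a bound up to a power of $\log n$. Put

$$x_j=\sqrt n\gamma_j,\qquad y_j=\Sigma^{-1}B_j^TY/\sqrt n,\qquad T_j=\tfrac12|e^ty_j-x_j|_\Sigma^2 .$$

The $y_j$ are independent $N_m(\sqrt n\gamma_j^*,\Sigma^{-1})$ vectors. By orthogonality,

$$\ell=Nt-\tfrac12S_0e^{2t}-\sum_jT_j,$$

where $S_0$ is the least squares residual sum of squares plus $2b$. We work on an event, with probability tending to one, on which

$$S\le Cn,\qquad |S_0-N|=\tilde O(n^{2/3}),\qquad\max_j\|y_j-\sqrt n\gamma_j^*\|^2\le C\log n.$$

*Step 1: conditional moments.* Given $t$ and $Y$, the pairs $(x_j,\psi_j)$ are independent. Each has density $e^{-T_j}/Z_j(t)$ relative to its prior, where $Z_j(t)=E_\pi e^{-T_j}\le1$.

The prior density of $\gamma_j$ is bounded below on bounded sets. Integrating over $\|x_j-e^ty_j\|\le1$ gives $Z_j(t)\ge cn^{-m/2}$ for $|t|\le1$. Therefore $E_Y(e^{T_j/2+\psi_j/4}\mid t)\le n^C$. By (8), each fixed conditional moment of $T_j$ and $\psi_j$ is $\tilde O(1)$, uniformly in $j$ and $|t|\le1$. We also have $|\partial_tT_j|\le C\|y_j\|T_j^{1/2}$ for $|t|\le1$.

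*Step 2: localization of $t$.* The posterior density of $t$ is proportional to

$$\exp\{(N-S_0)t-S_0h(t)/2\}\prod_jZ_j(t).$$

By Step 1, on $[-1,1]$ the derivative of $\sum_j\log Z_j$ is $\tilde O(p+\sqrt n)=\tilde O(n^{2/3})$. There the log density, relative to its value at zero, equals

$$-S_0h(t)/2+|t|\,\tilde O(n^{2/3}).$$

For $|t|>1$ it is at most $-cnh(t)$, since $\prod_jZ_j(t)\le1$ and $\prod_jZ_j(0)\ge n^{-Cp}$. Let $t_n=n^{-1/3}(\log n)^{C'}$ with $C'$ large. Comparison with the interval $|t|\le1/n$ gives

$$\Pi_Y(|t|>t_n)\le\exp(-n^{1/3}).$$

The function $\exp\{nt-(S_0-2b)e^{2t}/2\}$ is at most $e^{Cn}$, and the prior mean of its product with $\exp(-\sum_jT_j)$ is at least $e^{-Cn}$. Hence

$$E_Y\exp\Big\{\sum_jT_j+\tau/4+be^{2t}/2+a|t|\Big\}\le e^{Cn}.$$

By (8), $Q$ and $\Psi$ have second moments polynomial in $n$. By Cauchy–Schwarz, the event $|t|>t_n$ is negligible in (6).

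*Step 3: verification of (6).* For $|t|\le t_n$, both $Sh(t)$ and $(N-S_0)t-S_0h(t)/2$ are $\tilde O(n^{1/3})$. The sums $\sum_jT_j$ and $\tau=\sum_j\psi_j$ have conditional variances $\tilde O(p)$.

The $s$ signal blocks contribute $\tilde O(1)$ to the conditional means of these sums. For a null block, the derivatives in $t$ of the conditional means of $T_j$ and $\psi_j$ are

$$E_Y(\partial_tT_j\mid t)-\mathrm{Cov}_Y(T_j,\partial_tT_j\mid t)\qquad\text{and}\qquad-\mathrm{Cov}_Y(\psi_j,\partial_tT_j\mid t).$$

Both are $\tilde O(1)$ by Step 1. The conditional means of the sums thus vary by $\tilde O(1+pt_n)=\tilde O(n^{1/3})$ over $|t|\le t_n$. It follows that

$$E_Y|\Psi-E_Y\Psi|=\tilde O(n^{1/3})=o(\sqrt n).$$

Next, $Q^{1/2}$ differs from $e^t(\sum_j|y_j|_\Sigma^2)^{1/2}$ by at most $(2\sum_jT_j)^{1/2}$. We have $\sum_j|y_j|_\Sigma^2=Q_*\{1+o(1)\}$, and the conditional mean of $\sum_jT_j$ is $\tilde O(p)$. This proves the other part of (6).

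*Step 4: the null blocks.* Under the prior, $\|\gamma_j\|=\psi_j^{1/2}\varsigma$, where $\varsigma^2$ is the product of a unit exponential variable and a $\chi_m^2$ variable, all three factors being independent. Conditioning on $\varsigma$ shows that the density of $\gamma_j$ is proportional to $\|\gamma_j\|^{2\alpha-m}\pi_0(\|\gamma_j\|)$, where

$$\pi_0(w)=E\{\varsigma^{-2\alpha}e^{-w^2/(2\varsigma^2)}\}.$$

This function is continuous and decreasing. It is finite at zero because $\alpha<1\le m/2$.

Given $t$ and $Y$, the density of $x_j$ is therefore proportional to

$$\|x\|^{2\alpha-m}\,\pi_0(\|x\|/\sqrt n)\,\exp(-|x-e^ty_j|_\Sigma^2/2).$$

For each fixed value of $y_j$, this law converges in total variation to (7), uniformly over $|t|\le t_n$, by dominated convergence. The factor multiplying the Gaussian density decreases in $\|x\|$. Chebyshev's association inequality then gives

$$E_Y(\|x_j\|^4\mid t)\le C(1+\|y_j\|^4),$$

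and the same bound holds for (7).

Let $g(x)$ be $1(\|x\|\le w)$ or $|x|_\Sigma^2\,1(\|x\|\le w)$, with $w\in(0,\infty]$. The fourth-moment bound, dominated convergence in $y_j$ and the law of large numbers show that $p^{-1}\sum_{j>s}g(x_j)$ has conditional mean tending to $Eg(X)$ and conditional variance tending to zero. Both limits hold in probability, uniformly over $|t|\le t_n$. Thus

$$p^{-1}\sum_{j>s}g(x_j)\to Eg(X)\tag{13}$$

in posterior probability, in $P^*$-probability.

*Step 5: selection.* By Step 1 and a union bound, with posterior probability tending to one the signal blocks have $\|x_j\|\ge c\sqrt n$ and all null blocks have $\|x_j\|\le n^{1/4}$. Hence $D_k\ge cn\gg\Delta_n$ for $k<s$, and the $s$ largest posterior medians index $\xi^*$.

By orthogonality, $D_k$ is nonincreasing in $k$. By (13), $D_s/p\to G(\infty)$. Applying (13) on either side of $w$ shows that $D_k/p\to G(w)$ whenever $k/p\to P(\|X\|>w)$ with $0<w<\infty$. In the latter case $D_k/\Delta_n\to\mu G(w)/d_0$.

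If $\mu<\mu_*$, Theorem 4.1 accepts $D_s$ and no earlier size, which proves (a). For (b), apply Theorem 4.1 at sizes corresponding to $w$ just below and just above $w_\mu$, and use monotonicity in $k$. For (c), every fixed $w>0$ gives $D_k/\Delta_n\to\infty$. Letting $w\downarrow0$ proves that $\hat k/p\to1$. ∎
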